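\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{leftmargin=*,topsep=3pt,itemsep=3pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\topk}{\mathrm{top}_k}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Neg}{\mathrm{Neg}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{A Simultaneous $(3.5+\epsilon)$-Approximation for All Norms\\ in Correlation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

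\begin{document}
\maketitle

\begin{abstract}
We study correlation clustering on complete graphs when one clustering has to be good for many norms of the disagreement vector at once. Cao, Li, and Ye~\cite{CLY25} showed that a single clustering can be a $63.3$-approximation for all monotone symmetric norms.

We reduce this ratio to $3.5+\epsilon$, for any constant $\epsilon>0$, with a deterministic polynomial time algorithm. The new ratio is also below the factor $5$ that Kalhan, Makarychev, and Zhou~\cite{KMZ19} obtain for a single $\ell_p$-norm given in advance.

The algorithm uses no linear program. It selects disjoint dense sets of vertices, called cores, and runs a local search on the total number of disagreements while keeping each core in its own cluster. We prove that this restriction preserves the inequalities that we need from a local optimum. We then show that wherever these inequalities fail to give the ratio, one of the cores does.
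\end{abstract}

\section{Introduction}

Correlation clustering, introduced by Bansal, Blum, and Chawla~\cite{BBC04}, asks for a partition of a set of objects that is as consistent as possible with pairwise similarity judgments. An instance is a graph $G=(V,E)$ on $n$ vertices. Pairs in $E$ are $+$edges, and all other pairs are $-$edges. A clustering $\calC$ is a partition of $V$. It disagrees with the $+$edges that it cuts and with the $-$edges that it does not cut.

The classical objective is the total number of disagreements. Minimizing it is APX-hard~\cite{CGW05}. A long line of work, including~\cite{ACN08,CLLN23,CCL24,GS26}, has brought the approximation ratio down, and a recent preprint of Azizeddin and Kipouridis~\cite{AK26} goes slightly below $4/3$.

A small total can hide a few vertices that are served very badly. For this reason Puleo and Milenkovic~\cite{PM16} considered the \emph{disagreement vector} $\cost_\calC$, whose entry $\cost_\calC(u)$ counts the disagreements at $u$, and gave a $48$-approximation for each of its $\ell_p$-norms. After the work of Charikar, Gupta, and Schwartz~\cite{CGS17}, the ratio was reduced to $5$ by Kalhan, Makarychev, and Zhou~\cite{KMZ19}. For the $\ell_\infty$-norm, Heidrich, Irmai, and Andres~\cite{HIA24} obtained the ratio $4$, and Cao, Roche, and Su~\cite{CRS25} obtained $3+\epsilon$ in nearly linear time.

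These algorithms are told which norm to optimize. Davies, Moseley, and Newman~\cite{DMN24} discovered that this is unnecessary: one clustering is within a constant factor of the optimum for every $\ell_p$-norm. (They later studied an online version of the question~\cite{DMN26}.) Cao, Li, and Ye~\cite{CLY25} lowered the constant from $6348$ to $63.3$, extended the guarantee to all monotone symmetric norms, and gave massively parallel implementations. To our knowledge, $63.3$ is the best published simultaneous ratio. Both \cite{DMN24} and \cite{CLY25} build a fractional clustering that does not depend on the norm and round it with the algorithm of~\cite{KMZ19}, so the losses of the two steps multiply.

\subsection{Our results}

A norm $f$ on $\R_{\ge0}^n$ is \emph{monotone} if increasing a coordinate never decreases it, and \emph{symmetric} if it is invariant under permutations of the coordinates.

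\begin{definition}[\cite{DMN24,CLY25}]
A clustering $\calA$ is a simultaneous $\alpha$-approximation for a family of norms if $f(\cost_\calA)\le\alpha\cdot f(\cost_\calC)$ for every norm $f$ in the family and every clustering $\calC$.
\end{definition}

\begin{theorem}\label{thm:main}
For every constant $\epsilon>0$, there is a deterministic polynomial time algorithm that, given a correlation clustering instance $G=(V,E)$, outputs a simultaneous $(3.5+\epsilon)$-approximation for all monotone symmetric norms.
\end{theorem}

The theorem compares with earlier work as follows.
\begin{enumerate}
\item It improves the ratio $63.3$ of \cite[Theorem 1.2]{CLY25}, for the same instances and the same norms.
\item It improves the ratio $5$ of~\cite{KMZ19} for each $\ell_p$-norm, although the algorithm is not given $p$. For $p=1$ and $p=\infty$, the specialized algorithms mentioned above remain better.
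\item The exponent of the running time is a large function of $1/\epsilon$. The theorem therefore does not replace the nearly linear time and parallel algorithms of~\cite{CLY25}.
\end{enumerate}
We do not claim that $3.5$ is the best possible constant.

\subsection{Overview of Techniques}

As in~\cite{CLY25}, it is enough to treat the top-$k$ norms. Following Chakrabarty and Swamy~\cite{CS19}, we express them through thresholds. Let $\rho=3.5+\epsilon$. For every threshold $t$, we bound the part of our costs above $\rho t$ by $\rho$ times the part of a competitor's costs above $t$. For this overview, think of one cluster $S$ of a competitor in which every vertex has cost at most $t$.

\paragraph{What local search gives.}
We start from the local search of Cohen-Addad, Lolck, Pilipczuk, Thorup, Yan, and Zhang~\cite{CLP24} for the $\ell_1$-norm, in which a move turns an arbitrary set into a new cluster. If inserting $S$ does not help, then the vertices of $S$ have average cost at most $2t$, and there is a saving for each $-$edge inside $S$. We combine this with the triangle inequality between neighborhoods and clusters, which also underlies~\cite{HIA24,CRS25}. It shows that some cluster differs from $S$ in at most $3t$ vertices. Any vertex of $S$ may move to that cluster, so it pays at most $4t$.

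The total cost gives little guidance beyond this point. Take cliques $X_1,X_2,X_3,Y_1,Y_2,Y_3$ of size $t$, and add $+$edges so that $S=X_1\cup X_2\cup X_3$ and each $X_i\cup Y_i$ become cliques. The clusterings $\{X_i\cup Y_i\}_i$ and $\{S,Y_1,Y_2,Y_3\}$ have the same total cost. An extra vertex adjacent to $S$ and to $t$ new leaves pays about $4t$ when it is added to the first, and only $t$ when it is added to the second.

\paragraph{Solid sets and their cores.}
Our first step is to show that every obstruction to the ratio $\rho$ resembles this set $S$. Its size is between $2.5t$ and $5t$, it is dense, few of its members have cost much above $t$, and few other vertices have many more than $t$ neighbors in it. We call such a set \emph{solid}. The last property is obtained by charging part of the cost of $S$ to vertices outside $S$.

After a few borderline vertices are removed, a solid set leaves a \emph{core}. We greedily select disjoint cores in increasing order of $t$, and require each to lie in a cluster that contains only the core and borderline vertices. Every obstruction is then within distance $2.5t$ of a cluster, and so it is not an obstruction after all.

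\paragraph{Local search around the cores.}
Cores are reminiscent of the atoms used in preclustering~\cite{CLM21,CLLN23,CLP24}. Atoms, however, are almost isolated cliques, and a core is not. Breaking a core may well lower the total cost. Our second step is to show that such moves are never needed. We measure a move by a function that slightly underestimates its gain but still implies the inequality above. Any move with positive measure can be repaired, one core at a time, into an improving move that respects all the cores.

\paragraph{Organization.}
Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:topk} presents the algorithm and proves Theorem~\ref{thm:main}, assuming two search procedures. Section~\ref{sec:poly} implements these procedures in polynomial time. An elementary calculation is deferred to Appendix~\ref{sec:numerics}.

\section{Preliminaries}\label{sec:prelim}

We assume without loss of generality that $\epsilon\le10^{-3}$ is rational, and we set $\rho=3.5+\epsilon$. We write $x_+=\max\{x,0\}$. The set $N(v)$ consists of $v$ and its neighbors in $G$, so a vertex counts as its own neighbor. Let $d(v)=|N(v)|$ and $d(v,S)=|N(v)\cap S|$. For any $v\in V$ and $S\subseteq V$, let
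\[
c_S^-(v)=|S\setminus N(v)|,\qquad c_S^+(v)=|N(v)\setminus S|,\qquad c_S(v)=c_S^-(v)+c_S^+(v)=|N(v)\Delta S|.
\]
If $A(v)$ denotes the cluster of $v$ in a clustering $\calA$, then $\cost_\calA(v)=c_{A(v)}(v)$. The triangle inequality for symmetric differences gives
\begin{equation}\label{eq:triangle}
|S\Delta T|\le c_S(v)+c_T(v)\qquad\text{and}\qquad c_T(v)\le c_S(v)+|S\Delta T|.
\end{equation}

\paragraph{Levels and excess.}
A \emph{level} is an integer $t\in[n]$. The following quantities depend on a level, which will be clear from the context. The \emph{excess} of a vertex $v$ with respect to $S$ is
\[
e_S(v)=\begin{cases}(c_S(v)-t)_+&\text{if }v\in S,\\ (d(v,S)-t)_+&\text{if }v\notin S.\end{cases}
\]
Let $\In(S)=\sum_{v\in S}e_S(v)$, $\Out(S)=\sum_{v\notin S}e_S(v)$ and $\Neg(S)=\sum_{v\in S}c_S^-(v)$. The \emph{reserve} of $S$ is
\[
\Lambda(S)=\sum_{v\in S}\Big(\frac94e_S(v)-\frac32\big(c_S^+(v)-t\big)_+\Big)+\frac32\Out(S).
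\]
The summand for $v\in S$ is at least $\frac34e_S(v)$. Hence
\begin{equation}\label{eq:reserve}
\Lambda(S)\ge\tfrac34\In(S)+\tfrac32\Out(S).
\end{equation}
In some proofs we \emph{rescale so that $t=1$}. This means that numbers of vertices, such as $|S|$ and $c_S(v)$, are divided by $t$, and numbers of pairs, such as $\In(S)$ and $\Neg(S)$, are divided by $t^2$. The inequalities involved are homogeneous, so this only shortens the formulas.

\medskip
We use two known results. Let $\topk(x)$ be the sum of the $k$ largest entries of $x$.

\begin{lemma}[{\cite[Lemma 2.1]{CLY25}, based on \cite{CS19}}]\label{lem:reduction}
A simultaneous $\alpha$-approximation for the norms $\topk$, $k\in[n]$, is a simultaneous $\alpha$-approximation for all monotone symmetric norms.
\end{lemma}

The second is a deterministic form of the weak regularity lemma of Frieze and Kannan~\cite{FK99}.

\begin{theorem}[{Fox, Lov\'asz, and Zhao~\cite[Theorem 2.1]{FLZ19}}]\label{thm:regularity}
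Given $\gamma>0$ and a matrix $H\in[-1,1]^{m\times m}$, one can deterministically find, in $\gamma^{-O(1)}m^2$ time, a linear combination $H'$ of $O(\gamma^{-16})$ matrices $\one_{P_i}\one_{Q_i}^{\top}$, with $P_i,Q_i\subseteq[m]$, such that $H-H'$ has spectral norm at most $\gamma m$.
\end{theorem}

\section{\texorpdfstring{Simultaneous $(3.5+\epsilon)$-Approximation for Top-$k$ Norms}{Simultaneous (3.5+epsilon)-Approximation for Top-k Norms}}\label{sec:topk}

\subsection{Algorithm}

We first define the sets that the algorithm protects. Let $\mu(\theta)=\theta(1-2\theta)/4$. This function increases on $[0,1/4]$, and $\mu(1/4)=1/32$.

\begin{definition}\label{def:solid}
A set $T$ is \emph{solid} at level $t$ if there is $\theta\in[\epsilon/2,1/4]$ such that
\begin{equation}\label{eq:solid}
\Big(\frac52+\theta\Big)t\le|T|\le5t\qquad\text{and}\qquad\Lambda(T)+\frac\theta2\Neg(T)\le1.01\,\mu(\theta)\,|T|\,t.
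\end{equation}
It is \emph{strictly solid} if this holds for some $\theta\in[\epsilon,1/4]$ with $1.005$ in place of $1.01$, and in addition $d(v,T)>t/4$ for every $v\in T$.
\end{definition}

Solidity can be tested in polynomial time, since the second condition in \eqref{eq:solid} is quadratic in $\theta$.

\begin{definition}\label{def:core}
Let $T$ be solid at level $t$. Put $\xi=|T|-2t$ and
\begin{align*}
I&=\big\{v\in T:\ c_T(v)>5t/3\ \text{ or }\ 2c_T^-(v)+c_T^+(v)>2t+\xi/2\big\},\\
J&=\big\{v\notin T:\ d(v,T)>t+\xi/4\big\}.
\end{align*}
The \emph{core} of $(T,t)$ is $K=T\setminus I$, and its \emph{border} is $B=I\cup J$. We write $r=|B|$ and $\omega=2|I|+|J|$.
\end{definition}

For a second pair $(T',t')$ we use the same letters with primes. The first phase of the algorithm is provided by the next lemma, which is proved in Section~\ref{sec:select}.

\begin{lemma}\label{lem:select}
In polynomial time we can find a family $\calF$ of pairs $(T,t)$, with $T$ solid at level $t$, whose cores are pairwise disjoint and which has the following property. If $S$ is strictly solid at level $t$, then some $(T',t')\in\calF$ satisfies
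\[
t'\le t,\qquad|S\cap K'|\ge0.27|S|,\qquad|S\cap K'|\ge|T'|/7.
\]
\end{lemma}

Borders may overlap each other, and they may overlap other cores. A clustering is \emph{legal} if, for every member of $\calF$, it has a cluster $C$ with $K\subseteq C\subseteq K\cup B$. Note that then $|C\Delta T|\le r$.

The second phase is a local search over legal clusterings, with two kinds of moves. The first kind moves one vertex. We call $\calA$ \emph{stable} if
\begin{equation}\label{eq:stable}
\cost_\calA(u)\le c_C(u)\qquad\text{for all }u\in V\text{ and }C\in\calA\cup\{\emptyset\}.
\end{equation}
The second kind starts from a set $S$. For $u\in S$, let $q^-(u)$ be the number of $-$edges from $u$ to $S\setminus A(u)$, and let $q^+(u)$ be the number of $+$edges from $u$ to $A(u)\setminus S$. Define
\begin{equation}\label{eq:F}
F_\calA(S)=\sum_{u\in S}\big(|A(u)\Delta S|-2q^-(u)-3q^+(u)\big)=\sum_{u\in S}\big(\cost_\calA(u)-c_S(u)-q^+(u)\big).
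\end{equation}
The two sums agree because $\cost_\calA(u)-c_S(u)=|A(u)\Delta S|-2q^-(u)-2q^+(u)$. The following lemma is proved in Section~\ref{sec:search}.

\begin{lemma}\label{lem:search}
Given a stable clustering $\calA$, in polynomial time we can either find a set $S$ with $F_\calA(S)>0$, or correctly conclude that
\begin{equation}\label{eq:local}
F_\calA(S)\le\epsilon\sum_{u\in S}c_S(u)\qquad\text{for all }S\subseteq V.
\end{equation}
\end{lemma}

\begin{algorithm}[ht]
\caption{Local search around cores.\\ \textbf{Input}: Graph $G=(V,E)$.\quad\textbf{Output}: A clustering $\calA$.}\label{alg:main}
\begin{algorithmic}[1]
\State compute $\calF$ by Lemma~\ref{lem:select}\label{line:select}
\State let $\calA$ consist of the cores of $\calF$, with every other vertex in a singleton cluster
\Loop
\If{$\cost_\calA(u)>d(u)$ for some $u$}
\State make $u$ a singleton\label{line:single}
\ElsIf{$\cost_\calA(u)>c_C(u)$ for some $u$ and some $C\in\calA$}
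\State move $u$ to $C$\label{line:move}
\ElsIf{Lemma~\ref{lem:search} finds a set $S$ with $F_\calA(S)>0$}\label{line:search}
\State replace $\calA$ by the clustering of Lemma~\ref{lem:repair}
\Else
\State \Return $\calA$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The whole procedure is Algorithm~\ref{alg:main}. The rest of this section proves the following guarantee.

\begin{lemma}\label{lem:main}
Algorithm~\ref{alg:main} runs in polynomial time. For every clustering $\calC$ and every $t\in\{0,1,\dots,n\}$, its output $\calA$ satisfies
\[
\sum_{u\in V}\big(\cost_\calA(u)-\rho t\big)_+\le\rho\sum_{u\in V}\big(\cost_\calC(u)-t\big)_+.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and $\calC$, and let $t$ be the $k$-th largest entry of $\cost_\calC$. By Lemma~\ref{lem:main},
\[
\topk(\cost_\calA)\le k\rho t+\sum_u(\cost_\calA(u)-\rho t)_+\le\rho\Big(kt+\sum_u(\cost_\calC(u)-t)_+\Big)=\rho\cdot\topk(\cost_\calC).
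\]
The theorem now follows from Lemma~\ref{lem:reduction}.
\end{proof}

Section~\ref{sec:solid} collects the facts that we need about solid sets. Section~\ref{sec:valid} shows that each move keeps the clustering legal and lowers its total cost. Section~\ref{sec:cost} bounds the cost of the output.

\subsection{Properties of Solid Sets}\label{sec:solid}

For a solid set $T$ with core $K$ and border $B$, we write
\[
\Neg_K=\sum_{v\in K}c_T^-(v),\qquad\In_K=\sum_{v\in K}e_T(v),\qquad\Out_K=\sum_{v\notin K\cup B}e_T(v).
\]
The next lemma bounds these sums and the size of the border together, so that a large border forces the sums to be small.

\begin{lemma}\label{lem:solid}
Let $T$ be solid at level $t$, and let $s=|T|$. Then the following hold.
\begin{enumerate}[label=(\thetheorem\alph*)]
\item\label{prop:master} $\frac38\Neg_K+6\,\In_K+8\,\Out_K\le t(\xi-2\omega)$. In particular, $r\le\omega\le\xi/2$.
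\item\label{prop:border} $r+7\,\In_K/s\le t/3$.
\item\label{prop:excess} $\In(T)\le st/23$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescale so that $t=1$. Let $\theta$ be as in \eqref{eq:solid}, so that $\xi\ge\frac12+\theta$, and put $M=1.01\mu(\theta)s$. Claim~\ref{claim:numerics} in the appendix shows that
\begin{equation}\label{eq:numerics}
M\le\frac{s}{31}\le\frac16,\qquad M\le\frac43\theta\xi,\qquad M\le\frac\xi8,\qquad M\le\frac9{64}\xi(\xi+\theta)\le\frac3{16}\xi^2.
\end{equation}
Property \ref{prop:excess} follows from \eqref{eq:reserve}, since $\In(T)\le\frac43M$.

For the other two properties, write $\Lambda(T)+\frac\theta2\Neg(T)=\sum_{v\in V}w_T(v)$, where
\begin{equation}\label{eq:weight}
w_T(v)=\begin{cases}\frac\theta2c_T^-(v)+\frac94e_T(v)-\frac32(c_T^+(v)-t)_+&\text{if }v\in T,\\[2pt] \frac32e_T(v)&\text{if }v\notin T.\end{cases}
\end{equation}
The weights sum to at most $M$. We bound each of them from below, using \eqref{eq:numerics}.

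\emph{Vertices of $I$.} If $c_T(v)>5/3$, then $w_T(v)\ge\frac34e_T(v)\ge\frac12$. Otherwise, let $p=c_T^+(v)\le5/3$. Then $c_T^-(v)>1+\xi/4-p/2$ and $e_T(v)>\xi/4+p/2$. Thus
\[
w_T(v)\ge\frac\theta2\Big(1+\frac\xi4\Big)+\frac9{16}\xi+\Big(\frac98-\frac\theta4\Big)p-\frac32(p-1)_+\ge\frac9{16}(\theta+\xi),
\]
where we used $\xi\ge\frac12$ and $p\ge\frac32(p-1)_+$. In both cases $w_T(v)\ge\max\{4M/\xi,\,3M\}$.

\emph{Vertices of $J$.} Here $w_T(v)\ge\frac38\xi\ge\max\{2M/\xi,\,3M\}$.

\emph{Vertices of $K$.} Here $w_T(v)\ge\frac\theta2c_T^-(v)+\frac34e_T(v)$. This is at least $\frac M\xi\big(\frac38c_T^-(v)+6e_T(v)\big)$, and it is also at least $\frac{21M}{s}e_T(v)$.

\emph{All other vertices.} Here $w_T(v)=\frac32e_T(v)\ge\frac{8M}{\xi}e_T(v)$.

Summing the bounds that involve $M/\xi$ gives $\frac38\Neg_K+6\,\In_K+8\,\Out_K+4|I|+2|J|\le\xi$, which is \ref{prop:master}. Summing the other bounds gives $3r+21\,\In_K/s\le1$, which is \ref{prop:border}.
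\end{proof}

By \ref{prop:border}, we have $|B|\le t/3$ and $|K|>2t$. So two cores of $\calF$ never share a cluster of a legal clustering. Indeed, each would lie in the border of the other, and then $|K'|\le|B|<|K|\le|B'|<|K'|$.

\subsection{The Validity of the Moves}\label{sec:valid}

The \emph{total cost} of $\calA$ is $\sum_u\cost_\calA(u)$. We begin with the moves of single vertices.

\begin{lemma}\label{lem:single}
If $\calA$ is legal, then the moves in Lines~\ref{line:single} and~\ref{line:move} keep it legal and lower its total cost.
\end{lemma}

\begin{proof}
Each move lowers the cost of $u$, and the total cost falls by twice as much. Consider a member $(T,t)$ of $\calF$, and let $C$ be the cluster that contains its core.

Let $v\in K$, and let $C'\ne C$ be a cluster or the empty set. We have $2c_T^-(v)+c_T^+(v)+\omega\le|T|$ by Definition~\ref{def:core} and \ref{prop:master}. Since $\omega=r+|I|$,
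\[
\cost_\calA(v)\le c_T(v)+r\le|T|-c_T^-(v)-|I|\le d(v,K)\le c_{C'}(v).
\]
So no vertex of a core is moved.

Next let $u\notin K\cup B$. Then $c_C(u)\ge c_T(u)-r=d(u)+|T|-2d(u,T)-r\ge d(u)+\xi/2-r\ge d(u)$. Line~\ref{line:move} is reached only if $\cost_\calA(u)\le d(u)$, so $u$ is not moved into $C$.
\end{proof}

The main work lies in the second kind of move.

\begin{lemma}\label{lem:repair}
Given a legal clustering $\calA$ and a set $S$ with $F_\calA(S)>0$, we can find in polynomial time a legal clustering of smaller total cost.
\end{lemma}

\begin{proof}
Give each pair $uv$ of distinct vertices the score
\[
\kappa(uv)=\begin{cases}2&\text{if $uv$ is a $+$edge},\\-1&\text{if $uv$ is a $-$edge inside a cluster of $\calA$},\\-2&\text{if $uv$ is a $-$edge between two clusters of $\calA$}.\end{cases}
\]
The scores stay fixed throughout the proof. For a clustering $\calA'$, let $\Phi(\calA')$ be the total score of the pairs inside its clusters. Comparing pair by pair, we see that passing from $\calA$ to $\calA'$ lowers the total cost by at least $\Phi(\calA')-\Phi(\calA)$. It thus suffices to find a legal $\calA'$ with $\Phi(\calA')>\Phi(\calA)$.

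Start with the clustering that consists of $U=S$ and the sets $C\setminus S$ for $C\in\calA$. By the first expression in \eqref{eq:F}, its score is $\Phi(\calA)+F_\calA(S)$. A core that is disjoint from $S$ already satisfies its legality condition. We call any other core \emph{light} if $|S\cap K|<2t+r$, and \emph{heavy} otherwise. We repair all light cores first, and then the heavy cores in nondecreasing order of level.
\begin{itemize}
\item To repair a light core $K\subseteq C\in\calA$, move $S\cap K$ from $U$ back to the cluster $C\setminus S$.
\item To repair a heavy core $K$, let $B_1$ be the set of vertices of $U\cap B$ that lie in no core. Remove $K\cup B_1$ from their current clusters, and make this set a new cluster.
\end{itemize}
A repair moves no vertex of another core. The only existing clusters that it changes are $U$ and the remainder $C\setminus S$ of the cluster $C\in\calA$ that contains $K$. The final clustering is therefore legal. It remains to show that no repair lowers $\Phi$.

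\medskip\noindent\textbf{Notation for one repair.}
Fix the member $(T,t)$ being repaired, and rescale so that $t=1$. With $U$ as it is just before the repair, let
\[
X=K\cap S,\qquad Y=K\setminus S,\qquad Z=U\setminus(K\cup B),\qquad x=|X|,\qquad y=|Y|.
\]
Then $x+y-r=2+\xi-\omega$. Let $\nu$ be the number of $-$edges between $X$ and $Y$. For $z\in Z$, let $d_z=d(z,X)$. The pairs between $X$ and $Y$ lie inside a cluster of $\calA$, so their total score is $2xy-3\nu$. As $\calA$ is legal, the pairs between $X$ and $z$ do not, so their total score is $2(2d_z-x)$. Since $Z$ is disjoint from $T$, we have
\begin{equation}\label{eq:facts}
\sum_{z\in Z}d_z+\nu\le\sum_{v\in X}c_T(v)\le x+\In_K,\qquad\nu\le\tfrac12\Neg_K,\qquad d_z\le\min\{x,\,1+e_T(z)\}.
\end{equation}

\medskip\noindent\textbf{Light cores.}
The pairs between $X$ and $B$ account for a loss of at most $2rx$. So $\Phi$ falls by at most $2\sum_z(2d_z-x)+2rx-(2xy-3\nu)$. We need to show that
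\begin{equation}\label{eq:light}
\Gamma:=\frac1x\Big(\sum_{z\in Z}(2d_z-x)+\frac32\nu\Big)\le y-r=2-x+\xi-\omega.
\end{equation}
We distinguish four ranges of $x$, and use \ref{prop:master} in each.

\emph{Case 1: $x\le1/4$.} Every $v\in K$ satisfies
\[
c_T^+(v)+\tfrac32c_T^-(v)=\tfrac12c_T(v)+\tfrac12\big(2c_T^-(v)+c_T^+(v)\big)\le\tfrac{11}6+\tfrac\xi4.
\]
Since $2d_z-x\le d_z$, we get $\Gamma\le\frac{11}6+\frac\xi4\le\frac74+\frac\xi2\le2-x+\xi-\omega$, where the middle step uses $\xi\ge\frac12$.

\emph{Case 2: $1/4<x\le1$.} Using $2d_z-x\le d_z$ and \eqref{eq:facts}, we get $\Gamma\le1+\In_K/x+\nu/(2x)$. A convex combination of the two bounds on $\nu$ in \eqref{eq:facts} is $\nu\le\frac x2\Neg_K+(1-x)(x+\In_K)$. Therefore
\[
\Gamma\le1+\frac{1-x}2+\frac14\Neg_K+\frac{3}{2x}\In_K\le2-x+\frac14\Neg_K+6\,\In_K\le2-x+\xi-\omega.
\]

\emph{Case 3: $1<x\le2$.} Write $2d_z-x=(2-x)d_z+x(d_z-1)$. By \eqref{eq:facts},
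\[
x\Gamma\le(2-x)(x+\In_K-\nu)+x\,\Out_K+\tfrac32\nu=(2-x)(x+\In_K)+x\,\Out_K+\big(x-\tfrac12\big)\nu.
\]
As $x-\frac12\le\frac34x$, this gives $\Gamma\le2-x+\In_K+\Out_K+\frac38\Neg_K\le2-x+\xi-\omega$.

\emph{Case 4: $2<x<2+r$.} Now $2d_z-x\le2e_T(z)$. So $\Gamma\le\Out_K+\frac38\Neg_K\le\xi-2\omega\le2-x+\xi-\omega$, because $x-2<r\le\omega$.

\medskip\noindent\textbf{Heavy cores.}
Let $B_2=(U\cap B)\setminus B_1$. The repair separates $X\cup B_1$ from $Z\cup B_2$, joins $X$ to $Y$, and changes some pairs between $Y$ and $B$. It changes no other pair.

We first bound the loss at a vertex $v\in B_2$. This vertex lies in the core $K'$ of another member $(T',t')$. Since $v\in U$, that core is heavy and has not been repaired. Hence $t'\ge t$ and $|U\cap K'|\ge2t'+r'$. By \ref{prop:border} we have $r\le t'/3$, so
\[
d(v,X\cup B_1)\le|N(v)\setminus K'|\le\tfrac53t'+r'\le|U\cap K'|-r\le|(U\cap K')\setminus B|\le|Z|.
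\]
The pairs between $v$ and $X\cup B_1$ thus have total score at most $2|Z|$. The same bound holds for the pairs between a vertex of $B_1$ and $Z$. Together, these pairs account for a loss of at most $2r|Z|$.

Put $h=x-r-2\ge0$. The decrease of $\Phi$ is at most
\[
2\sum_{z\in Z}(2d_z-x+r)+2ry-(2xy-3\nu)\le2\sum_{z\in Z}\big(2e_T(z)-h\big)+3\nu-(4+2h)y.
\]
Suppose that $h\ge\xi/2$. No vertex of $Z$ is in $J$, so $e_T(z)\le\xi/4$ and the sum is at most $0$. Every $v\in Y$ has $c_T^-(v)\le1+\xi/4$, so $3\nu\le(3+\frac34\xi)y\le(4+2h)y$, as required.

Suppose instead that $h<\xi/2$. By \ref{prop:master},
\[
y=\xi-\omega-h>\tfrac12(\xi-2\omega)\ge3\,\In_K+4\,\Out_K.
\]
Also $\nu\le\sum_{v\in Y}c_T(v)\le y+\In_K$. So the decrease is at most $4\,\Out_K+3y+3\,\In_K-4y\le0$.
\end{proof}

The total cost is an integer between $0$ and $n^2$. By Lemmas~\ref{lem:single} and~\ref{lem:repair}, Algorithm~\ref{alg:main} therefore runs in polynomial time. Its output is legal and satisfies \eqref{eq:stable} and \eqref{eq:local}.

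\subsection{Bounding the Cost of the Output}\label{sec:cost}

\paragraph{Notations.}
Let $\calA$ be the output, and let $a_u=\cost_\calA(u)$. Since $q^+(u)\le c_S^+(u)$, \eqref{eq:F} and \eqref{eq:local} give
\begin{equation}\label{eq:average}
\sum_{u\in S}a_u\le(2+\epsilon)\sum_{u\in S}c_S(u)-\Neg(S)\qquad\text{for all }S\subseteq V.
\end{equation}
This is a one-cluster version of the inequality for local optima in \cite[Lemma 14]{CLP24}.

Fix a level $t$. We assign to each set $S$ the \emph{budget}
\begin{equation}\label{eq:budget}
\beta(S)=\sum_{v\in S}\Big(\rho\,e_S(v)-\frac32(c_S^+(v)-t)_+\Big)+\frac32\Out(S)=\Big(\frac54+\epsilon\Big)\In(S)+\Lambda(S).
\end{equation}
By \eqref{eq:reserve}, $\beta(S)\ge(2+\epsilon)\In(S)$. The \emph{overflow} of $S$ is $\phi(S)=\sum_{u\in S}(a_u-\rho t)_+$. We say that $S$ is \emph{bad} if $\phi(S)>\beta(S)$. Finally, let
\[
D(S)=\min_{C\in\calA\cup\{\emptyset\}}|C\Delta S|\le|S|.
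\]
Our goal is to show that there is no bad set. The next three lemmas show that a smallest bad set would be strictly solid.

\begin{lemma}\label{lem:bad}
Let $S$ be bad, and let $s=|S|$. Then $2.5t<D(S)<(3+\epsilon)t$, and there is $\theta\in[\epsilon,1/4]$ such that $s\ge(\frac52+\theta)t$ and $\Lambda(S)+\frac\theta2\Neg(S)\le1.005\,\mu(\theta)st$.
\end{lemma}

\begin{proof}
Write $D=D(S)=(\frac52+\tau)t$. For $u\in S$, let $\ell_u=a_u+c_S(u)-D$. By \eqref{eq:triangle} and \eqref{eq:stable},
\[
\ell_u\ge0\qquad\text{and}\qquad a_u\le c_S(u)+D.
\]
The second inequality also gives $2a_u\le\ell_u+2D$. We obtain two bounds on the same quantity:
\begin{equation}\label{eq:two}
a_u-\tfrac72t\le\tau t+e_S(u)\qquad\text{and}\qquad a_u-\tfrac72t\le\tfrac12\ell_u+(\tau-1)t.
\end{equation}
From \eqref{eq:average} and $\sum_{u\in S}c_S(u)\le st+\In(S)$, we get
\begin{equation}\label{eq:L}
L:=\sum_{u\in S}\ell_u\le\big(\tfrac12+\epsilon-\tau\big)st+(3+\epsilon)\In(S)-\Neg(S).
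\end{equation}

If $\tau\le\epsilon$, then the first bound in \eqref{eq:two} gives $\phi(S)\le\In(S)$, so $S$ is not bad.

Suppose that $\tau>1$. If at least $0.6s$ vertices of $S$ have $a_u>\rho t$, then \eqref{eq:average} gives
\[
\phi(S)\le(2+\epsilon)(st+\In(S))-2.1st\le(2+\epsilon)\In(S).
\]
Otherwise, the second bound in \eqref{eq:two} and \eqref{eq:L} give $\phi(S)\le0.6\big(L+(\tau-1)st\big)\le0.6(3+\epsilon)\In(S)$. In both cases $S$ is not bad.

So $\epsilon<\tau\le1$. Combine the two bounds in \eqref{eq:two} with weights $1-\tau$ and $\tau$. This gives $(a_u-\rho t)_+\le\frac\tau2\ell_u+(1-\tau)e_S(u)$. Summing over $S$ and using \eqref{eq:L},
\[
\phi(S)\le\frac\tau2\Big(\frac12+\epsilon-\tau\Big)st-\frac\tau2\Neg(S)+\Big(1+\frac{\tau(1+\epsilon)}2\Big)\In(S).
\]
If $\tau\ge\frac12+\epsilon$, this is at most $2\,\In(S)$, which is again impossible. Hence $\tau<\frac12+\epsilon$, and the coefficient of $\In(S)$ is at most $\frac54+\epsilon$. Comparing with \eqref{eq:budget}, we conclude that
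\[
\Lambda(S)+\frac\tau2\Neg(S)<\frac\tau2\Big(\frac12+\epsilon-\tau\Big)st.
\]
Take $\theta=\min\{\tau,1/4\}$. If $\tau\le1/4$, the right side is at most $(1+4\epsilon)\mu(\theta)st$. Otherwise it is at most $(\frac12+\epsilon)^2st/8\le(1+5\epsilon)\mu(\theta)st$. Since $s\ge D$ and $\epsilon\le10^{-3}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:size}
Every bad set has size at most $5t$.
\end{lemma}

\begin{proof}
Suppose that $S$ is bad and $s=|S|>5t$. Then $D=D(S)<s$, so $D=|C\Delta S|$ for some cluster $C$. Let $y=|C\setminus S|$ and $z=|S\setminus C|$, so that $D=y+z$. We estimate the first sum in \eqref{eq:F}.

We have $|A(u)\Delta S|=D$ for $u\in S\cap C$, and $|A(u)\Delta S|\ge s-z$ for $u\in S\setminus C$. Moreover,
\[
\sum_{u\in S\cap C}2q^-(u)\le\Neg(S),\quad\sum_{u\in S\cap C}q^+(u)\le ty+\Out(S),\quad\sum_{u\in S\setminus C}\big(2q^-(u)+3q^+(u)\big)\le3\big(tz+\In(S)\big).
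\]
So \eqref{eq:local} implies
\[
(s-z)(D+z)-3tD\le\Neg(S)+3\,\Out(S)+(3+\epsilon)\In(S)+\epsilon st\le\Neg(S)+8\Lambda(S)+\epsilon st.
\]
With $\theta$ from Lemma~\ref{lem:bad}, we have $\Neg(S)+8\Lambda(S)\le\frac2\theta\cdot1.005\mu(\theta)st\le0.5025st$. The left side is therefore less than $0.51st$.

The left side is concave in $z\in[0,D]$. At $z=0$ it equals $(s-3t)D\ge st$. At $z=D$ it equals $2(s-D)D-3tD$, which is concave in $D\in[2.5t,3.01t]$. At the two ends of this interval, its values are $5st-20t^2\ge st$ and $6.02st-27.1502t^2\ge0.58st$. So the left side is at least $0.58st$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:minimal}
A bad set of minimum size is strictly solid at level $t$.
\end{lemma}

\begin{proof}
Let $S$ be such a set. By Lemmas~\ref{lem:bad} and~\ref{lem:size}, we only need to rule out a vertex $v\in S$ with $d(v,S)\le t/4$. Consider deleting such a vertex from $S$. Since $a_v\le d(v)$, the overflow falls by at most $c_S^+(v)$.

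We track the budget through the first expression in \eqref{eq:budget}. As $|S|\ge2.5t$, the term of $v$ is at least $2e_S(v)\ge2c_S^+(v)+2t$ before the deletion, and $v$ contributes nothing afterwards. The term of each of the at most $t/4$ neighbors of $v$ in $S$ grows by at most $\rho\le4$. The contribution of every other vertex does not grow. So the budget falls by at least $2c_S^+(v)+t$. Hence $S\setminus\{v\}$ is also bad, a contradiction.
\end{proof}

We now use the cores.

\begin{lemma}\label{lem:nobad}
There is no bad set.
\end{lemma}

\begin{proof}
Otherwise, by Lemma~\ref{lem:minimal}, some bad set $S$ is strictly solid. Take $(T',t')\in\calF$ as in Lemma~\ref{lem:select}, let $C$ be the cluster that contains $K'$, and let $x=|S\cap K'|$. By \eqref{eq:triangle} and legality, each $v\in S\cap K'$ satisfies $|C\Delta S|\le c_S(v)+c_{T'}(v)+r'$. Averaging over $v$,
\[
D(S)\le t+\frac{\In(S)}x+t'+\frac{\In_{K'}}x+r'\le t+\frac{t}{23\cdot0.27}+t'+\frac{t'}3\le2.5t.
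\]
Here we applied \ref{prop:excess} to $S$ at level $t$, and \ref{prop:border} to $T'$ at level $t'$. This contradicts Lemma~\ref{lem:bad}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
The running time was bounded in Section~\ref{sec:valid}. For $t=0$, sum \eqref{eq:average} over the clusters of $\calC$. Now let $t\ge1$. For a vertex $v$ in the cluster $C(v)$ of $\calC$, we have
\[
\sum_{S\in\calC:\,v\notin S}\big(d(v,S)-t\big)_+\le\big(c_{C(v)}^+(v)-t\big)_+.
\]
So when \eqref{eq:budget} is summed over $S\in\calC$, the subtracted terms pay for all the terms $\frac32\Out(S)$. With Lemma~\ref{lem:nobad}, this gives
\[
\sum_{u\in V}(a_u-\rho t)_+=\sum_{S\in\calC}\phi(S)\le\sum_{S\in\calC}\beta(S)\le\rho\sum_{u\in V}(\cost_\calC(u)-t)_+.\qedhere
\]
\end{proof}

\section{Implementing Algorithm~\ref{alg:main} in Polynomial Time}\label{sec:poly}

It remains to prove Lemmas~\ref{lem:select} and~\ref{lem:search}. Both ask us to search among all subsets of $V$. We first confine a set of size $s$ to a window of $O(s)$ vertices. Inside the window we use weak regularity to enumerate all sets up to an error of $\delta s^2$. Enumerating over a weakly regular partition is a standard method for dense problems~\cite{FK99}, and it was applied to correlation clustering in~\cite{BGK13}. Throughout this section, $\delta=\epsilon^3/200$.

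\subsection{Windows and Representatives}

Fix an integer $s\in[n]$, and call a vertex \emph{small} if its degree is at most $s/\delta$. An \emph{$s$-window} is the set of small vertices in $\bigcup_{v\in Q}N(v)$, where $Q$ is a set of at most $\delta^{-2}$ small vertices. There are polynomially many $s$-windows, and each has size at most $s/\delta^3$.

\begin{lemma}\label{lem:window}
Let $|S|=s$, and let $S^\circ$ be the set of small vertices of $S$. Some $s$-window contains all but at most $\delta s$ of the vertices $v\in S^\circ$ with $d(v,S^\circ)\ge\delta s$.
\end{lemma}

\begin{proof}
Start with $Q=\emptyset$. While more than $\delta s$ of these vertices are uncovered, some vertex of $S^\circ$ is adjacent to more than $\delta^2s$ uncovered ones, and we add it to $Q$. This happens at most $\delta^{-2}$ times.
\end{proof}

\begin{lemma}\label{lem:net}
Let $b$ be a constant. Suppose that we are given a set $W$ with $|W|\le bs$, a partition of $W$ into at most $b$ parts, and a matrix $H\in[-4,4]^{W\times W}$. In polynomial time we can list subsets of $W$ with the following property. For every $S\subseteq W$, there are a listed set $T$ and a permutation $\pi$ of $W$ that preserves each part, such that $\pi(S)=T$ and
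\[
\sum_{v\in W}\big|(H\one_S)(v)-(H\one_T)(\pi(v))\big|\le\delta s^2.
\]
\end{lemma}

We call $T$ a \emph{representative} of $S$.

\begin{proof}
Apply Theorem~\ref{thm:regularity} to $H/4$ with $\gamma=\delta/(8b^2)$, and multiply the result by $4$. We get a matrix $H'$ with $\|(H-H')\one_U\|_1\le4\gamma|W|^2\le\delta s^2/2$ for all $U\subseteq W$. Refine the given partition by the sets $P_i$ and $Q_i$. This produces a constant number of classes. List one set for each possible vector of intersection sizes with the classes.

Given $S$, let $T$ be the listed set with the same vector, and let $\pi$ preserve the classes and map $S$ to $T$. The vectors $H'\one_S$ and $H'\one_T$ are equal, and they are constant on each class. The bound follows from the triangle inequality.
\end{proof}

\subsection{Line~\ref{line:select}: Selecting the Cores}\label{sec:select}

We first show that two cores cannot intersect only slightly.

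\begin{lemma}\label{lem:overlap}
Let $T$ and $T'$ be solid at levels $t$ and $t'\le t$. If $K\cap K'\ne\emptyset$, then $|T\cap K'|\ge0.28|T|$ and $|T\cap K'|\ge|T'|/7$.
\end{lemma}

\begin{proof}
Let $s=|T|$, $s'=|T'|$ and $\sigma=s+s'$, so that $t+t'\le0.4\sigma$. Applying \eqref{eq:triangle} to a vertex of $K\cap K'$ gives $|T\Delta T'|\le\frac53(t+t')\le\frac23\sigma$. Thus $|T\cap T'|\ge\sigma/6$. Now average \eqref{eq:triangle} over $T\cap T'$, and use \ref{prop:excess} for both sets:
\[
|T\Delta T'|\le t+t'+\frac{\sigma t/23}{\sigma/6}\le0.505\sigma.
\]
So $|T\cap T'|\ge0.247\sigma$. In particular, $s'\ge0.32s$ and $s\ge0.32s'$. Finally, $|T'\setminus K'|\le t'/3\le\frac2{15}s'$ by \ref{prop:border}. Hence $|T\cap K'|\ge0.247s+0.113s'$, which implies both bounds.
\end{proof}

\paragraph{Algorithm Description.}
Start with $\calF=\emptyset$, and process the levels $t=1,\dots,n$ in order. At level $t$, build a list of candidates as follows. For every integer $s\le n$ in $[2.5t,5t]$ and every $s$-window $W$, let $W^+=W\cup\{v:d(v,W)\ge t\}$. The vertices of $W$ are small, so $|W^+|\le6s/\delta^4$.

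Partition $W^+$ by making $W^+\setminus W$ one part, and by splitting $W$ according to two attributes of a vertex $v$. The first is $\lfloor d(v)/(\delta s)\rfloor$. The second is which core of $\calF$, if any, contains $v$, among the cores that have at least $t/2$ vertices in $W$. The cores are disjoint, so the number of parts is bounded by a constant. Apply Lemma~\ref{lem:net} to the adjacency matrix of $W^+$, with ones on the diagonal, and add the listed sets to the candidates.

If some candidate $T$ is solid at level $t$ and its core is disjoint from all cores of $\calF$, add $(T,t)$ to $\calF$ and rebuild the list. Otherwise go to the next level. At most $n$ pairs are added, so the procedure takes polynomial time.

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $S$ be strictly solid at level $t$ with parameter $\theta$, and let $s=|S|$. A member of $S$ that is not small has excess at least $s/(2\delta)$. By \ref{prop:excess}, there are at most $\delta s$ such members. Every member has more than $t/4\ge s/20$ neighbors in $S$, and hence at least $\delta s$ neighbors in $S^\circ$. By Lemma~\ref{lem:window}, there is an $s$-window $W$ such that $S_0=S\cap W$ misses at most $2\delta s$ vertices of $S$. Let $T$ be the representative of $S_0$ for this window in the last list built at level $t$. Then $T\subseteq W$ and $|T|=|S_0|$.

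We claim that $T$ is solid at level $t$. Let $\Psi(U)=\Lambda(U)+\frac\theta2\Neg(U)=\sum_vw_U(v)$, with the weights of \eqref{eq:weight}. For $v\in U$, the weight is $3$-Lipschitz in each of $c_U^-(v)=|U|-d(v,U)$ and $c_U^+(v)=d(v)-d(v,U)$. For $v\notin U$, it is nondecreasing and $\frac32$-Lipschitz in $d(v,U)$.

In passing from $S$ to $S_0$, each remaining member gains weight at most $6\delta s$, each deleted member ends with weight at most $\frac32s$, and no other weight grows. So $\Psi(S_0)\le\Psi(S)+9\delta s^2$.

Next we compare $S_0$ with $T$. Vertices outside $W^+$ have weight $0$ for both sets. For $v\in W^+$, compare $w_{S_0}(v)$ with $w_T(\pi(v))$. The differences $|d(v,S_0)-d(\pi(v),T)|$ sum to at most $\delta s^2$, and $|d(v)-d(\pi(v))|\le\delta s$ for $v\in S_0$. So $\Psi(T)\le\Psi(S_0)+9\delta s^2$. As $s\le5t$, we have shown that
\[
\Psi(T)\le\big(1.005\mu(\theta)+90\delta\big)st.
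\]
Let $\theta_0=\theta-10\delta\ge\epsilon/2$. Then $(\frac52+\theta_0)t\le|T|\le5t$. Since $\mu$ is $\frac14$-Lipschitz on $[0,1/4]$ and $|T|\ge(1-2\delta)s$, we have $1.01\mu(\theta_0)|T|t\ge(1.01\mu(\theta)-3\delta)st$. Moreover, $0.005\mu(\theta)\ge\epsilon/1600\ge93\delta$. So $T$ satisfies \eqref{eq:solid} with $\theta_0$, and the claim holds.

The procedure added nothing from its last list at level $t$. Therefore the core of $(T,t)$ meets the core $K'$ of some $(T',t')$ that was already in $\calF$, and $t'\le t$. By Lemma~\ref{lem:overlap}, $|T\cap K'|\ge0.28|T|\ge t/2$. Thus $K'$ was used in the partition of $W$, and
\[
|S\cap K'|\ge|S_0\cap K'|=|T\cap K'|\ge\max\big\{0.28(1-2\delta)s,\ |T'|/7\big\}.\qedhere
\]
\end{proof}

\subsection{Line~\ref{line:search}: Finding a Set to Insert}\label{sec:search}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
Write $F=F_\calA$. Expanding \eqref{eq:F} gives
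\[
F(S)=\sum_{u\in S}\lambda_u+\sum_{uv\in\binom S2}\lambda_{uv},\qquad\text{where }\lambda_u=c_{A(u)}^-(u)-2\big(d(u,A(u))-1\big).
\]
Here $\lambda_{uv}$ is $4$ on $+$edges inside a cluster, $2$ on the other $+$edges, and $-2$ on $-$edges. Stability with $C=\emptyset$ gives $c_{A(u)}^-(u)\le d(u,A(u))$, so $-2d(u)\le\lambda_u\le1$.

We evaluate $F$ on two lists of sets, and return a set with a positive value if there is one. Suppose that a set $S$ of size $s$ violates \eqref{eq:local}, that is, $F(S)>\epsilon R$ with $R=\sum_{u\in S}c_S(u)$. We show that some listed set has a positive value.

\emph{The first list.} For $v,u\in V$, let $g_v(u)=F(N(v)\Delta\{u\})-F(N(v))$. For each $v$ and each $m\in\{0,\dots,n\}$, list $N(v)\Delta P_{v,m}$, where $P_{v,m}$ consists of $m$ vertices with the largest values of $g_v$.

This list succeeds if $R\le\epsilon s^2/4$. Choose $v\in S$ with $m:=|N(v)\Delta S|\le R/s$. Since $F$ is quadratic and $|\lambda_{uu'}|\le4$ for all pairs, every set $P$ of size $m$ satisfies
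\[
\Big|F(N(v)\Delta P)-F(N(v))-\sum_{u\in P}g_v(u)\Big|\le2m^2.
\]
Hence $F(N(v)\Delta P_{v,m})\ge F(S)-4m^2\ge F(S)-\epsilon R>0$.

\emph{The second list.} For each $s$ and each $s$-window $W$, partition $W$ according to $\lfloor\lambda_u/(\delta s)\rfloor$. This gives a constant number of parts. List the sets obtained from Lemma~\ref{lem:net} for the matrix $(\lambda_{uv})_{u,v\in W}$ with zero diagonal.

This list succeeds if $R>\epsilon s^2/4$. In this case $F(S)>\epsilon^2s^2/4$. Also $F(S)\le3s^2$, so $R\le3s^2/\epsilon$. A member $u$ of $S$ that is not small has $c_S(u)\ge s/(2\delta)$, so $|S\setminus S^\circ|\le6\delta s/\epsilon$.

Let $W$ be the window of Lemma~\ref{lem:window}. Deleting a vertex $u$ from a set $U$ lowers $F$ by at most $4d(u,U)$. We pass from $S$ to $S\cap W$ by deleting first $S\setminus S^\circ$, then the vertices of $S^\circ\setminus W$ with fewer than $\delta s$ neighbors in $S^\circ$, and then at most $\delta s$ further vertices. This lowers $F$ by at most $(24/\epsilon+4+4)\delta s^2$. Passing to the representative $T$ of $S\cap W$ lowers the linear part and the quadratic part of $F$ by at most $\delta s^2$ each. So $F(T)>\epsilon^2s^2/4-34\delta s^2/\epsilon>0$.
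\end{proof}

\appendix

\section{Numerical Bounds for Lemma~\ref{lem:solid}}\label{sec:numerics}

\begin{claim}\label{claim:numerics}
Let $0<\theta\le1/4$ and $\frac52+\theta\le s\le5$. Put $\xi=s-2$ and $M=1.01\mu(\theta)s$. Then all the inequalities in \eqref{eq:numerics} hold.
\end{claim}

\begin{proof}
Since $\mu(\theta)\le1/32$, we have $M\le s/31\le1/6$. Since $s\le5\xi$ and $\mu(\theta)\le\theta/4$, we have $M\le1.2625\,\theta\xi\le\frac43\theta\xi$. Since $\xi\ge\frac12+\theta\ge3\theta$, we have $\frac9{64}\xi(\xi+\theta)\le\frac3{16}\xi^2$.

For the two remaining inequalities, let $g=\theta(\frac12-\theta)(\frac52+\theta)$. The ratio $s/\xi$ decreases with $s$, so
\[
\frac M\xi\le\frac{0.505\,g}{\frac12+\theta}.
\]
Also $g=0.016+1.13\theta-2\theta^2-(\theta-0.2)^2(\theta+0.4)\le0.016+1.13\theta-2\theta^2$. It follows that
\begin{align*}
\big(\tfrac12+\theta\big)-4.04\,g&\ge0.43-3.57\theta+8\theta^2>0,\\
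9\big(\tfrac12+\theta\big)\big(\tfrac12+2\theta\big)-32.32\,g&\ge1.73-23.1\theta+82\theta^2>0,
\end{align*}
as both quadratics have negative discriminant. The first line gives $M/\xi\le1/8$. The second gives $M/\xi\le\frac9{64}(\frac12+2\theta)\le\frac9{64}(\xi+\theta)$.
\end{proof}

\end{document}
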